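\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Correctness Proof for Learning\\ AMP Chain Graphs under Faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns Pe\~na's constraint based algorithm for learning a chain graph under the Andersson-Madigan-Perlman (AMP) interpretation. We give a short and self-contained proof that, under faithfulness, its output is a chain graph triplex equivalent to the true one. Semidirected cycles are excluded by counting, for each node, the nodes that reach it through blocked edge ends. We also show by an example that the algorithm fails if its cycle rule is confined to triangles.
\end{abstract}

\section{Introduction}\label{sec:introduction}

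This paper concerns the learning of chain graphs (CGs) under the Andersson-Madigan-Perlman (AMP) interpretation \citep{AMP2001}. Specifically, we give a short proof of Theorem 1 of \citet{Pena2012}: If a probability distribution is faithful to a CG $G$, then his algorithm returns a graph that is triplex equivalent to $G$ and has no semidirected cycle. The algorithm has since been given order-independent variants \citep{Javidian2020}, and its orientation rules are also used to construct essential graphs \citep{SonntagPena2015}.

Most of the original proof is spent on semidirected cycles. It excludes a certain triangle by going through fourteen configurations, and it then reduces arbitrary cycles to triangles by going through six more. \citet{Pena2014} gives a more detailed version, which makes explicit an induction on the order in which the rules are applied. \citet{Pena2018} adapts the argument to a related procedure, again by enumerating configurations and then shortening cycles. We know of no simpler treatment. The proof below has one induction with three cases and no subcases in place of the enumeration, and an explicit numbering of the nodes in place of the analysis of cycles. It also obtains the adjacencies directly from the definition of separation. Thus, it dispenses with the graphoid derivations, the equivalences between Markov properties and the faithful Gaussian distributions that \citet{Pena2012,Pena2014} needs for that step. No external result is used in it.

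Several ingredients come from earlier work. The separators in our Lemma \ref{lem:adjacencies}, the arguments for Lemmas \ref{lem:soundness} and \ref{lem:triplexes}, and observation \eqref{eq:adjacent} are from \citet{Pena2012,Pena2014}. Lemma \ref{lem:free} says essentially the same as Lemma 5 of those papers, but it is cast in the form of Lemma 1 of \citet{Meek1995} for directed acyclic graphs. Meek's proof also considers each rule in turn. It relies on the ancestral order, which is not available here, so we use the order of rule applications as \citet{Pena2014} does. Combining the two is what removes the subcases: The induction hypothesis now supplies the very block that the next step needs.

Section \ref{sec:preliminaries} fixes the terminology and Section \ref{sec:algorithm} recalls the algorithm. The proof is in Section \ref{sec:correctness}. Section \ref{sec:discussion} considers two variants of the rules.

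\section{Preliminaries}\label{sec:preliminaries}

Graphs and probability distributions are over a finite set $V$, and we write $A$ for the singleton $\{A\}$. Two distinct nodes are joined by at most one edge, which is directed ($A \to B$) or undirected ($A - B$). For $X \subseteq V$, the sets $pa_G(X)$, $ne_G(X)$ and $ad_G(X)$ consist of the nodes outside $X$ that have in $G$, respectively, a directed edge into, an undirected edge to, and any edge to some node of $X$. A \emph{route} is a sequence of nodes $V_1, \ldots, V_n$, repetitions allowed, in which consecutive nodes are adjacent. It is \emph{descending} if none of its edges is $V_i \leftarrow V_{i+1}$. A \emph{semidirected cycle} is a descending route with $V_n = V_1$ and at least one directed edge. A graph without such cycles is a \emph{CG}.

An occurrence of a node $B$ in a route is \emph{head-no-tail} if it is the middle of a subroute $A \to B \leftarrow C$, $A \to B - C$ or $A - B \leftarrow C$. A route is \emph{$Z$-open} if its head-no-tail occurrences are exactly its occurrences of nodes of $Z$. For disjoint $X, Y, Z \subseteq V$, we write $X \perp_G Y \mid Z$ if the CG $G$ has no $Z$-open route from $X$ to $Y$, and $X \perp_p Y \mid Z$ for conditional independence in a distribution $p$. If the two relations coincide, then $p$ is \emph{faithful} to $G$. A triple $(A,B,C)$ of distinct nodes is \emph{unshielded} if $B$ is adjacent to $A$ and $C$, but $A$ and $C$ are not adjacent. It is a \emph{triplex} if, moreover, $B$ is head-no-tail in the route $A,B,C$. Graphs that agree in their adjacencies and triplexes are \emph{triplex equivalent}.

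A \emph{ranking} of a graph is a function $r: V \to \mathbb{Z}$ such that $r(A) < r(B)$ for each edge $A \to B$, and $r(A) = r(B)$ for each edge $A - B$. As is well known, a graph is a CG iff it has a ranking. Indeed, the rank would increase strictly on going around a semidirected cycle. Conversely, in a CG one may let $r(B)$ be the number of nodes, $B$ included, that have a descending route to $B$. Given a ranking, an unshielded triple $(A,B,C)$ is a triplex iff
\begin{equation}\label{eq:triplex}
r(A) \leq r(B) \text{ and } r(C) \leq r(B), \text{ with at least one inequality strict.}
\end{equation}

\section{The Algorithm}\label{sec:algorithm}

Table \ref{tab:algorithm} restates the algorithm of \citet{Pena2012}, with the original line numbers and with the loops spelled out. There, $W_{AB}$ stands for $[ad_H(A) \cup ad_H(ad_H(A))] \setminus \{A,B\}$, computed in the current graph $H$. Lines 1-9 delete edges and record a separator $S_{AB}$ for each deleted edge. Line 10 places marks, called \emph{blocks}, on ends of the remaining edges by means of the rules in Table \ref{tab:rules}. A blocked end will not become an arrowhead in line 11.

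We write $A \vdash B$ if $A$ and $B$ are adjacent in $H$ and their edge is blocked at $A$. This says nothing about the end at $B$, so $A \vdash B$ and $B \vdash A$ may both hold. A route $A \vdash \cdots \vdash B$ is called a \emph{chain of blocks} from $A$ to $B$. Whether the chain in R3 may repeat nodes is immaterial, since repetitions can be cut out.

\begin{table}[t]
\caption{The algorithm.}\label{tab:algorithm}
\centering\small
\medskip
\begin{tabular}{rl}
\hline
& Input: A distribution $p$, faithful to some unknown CG $G$. Output: A graph $H$.\\[1mm]
1 & Initialize $H$ to the complete undirected graph over $V$\\
2 & Initialize $l$ to $0$\\
3 & While $|W_{AB}| \geq l$ for some adjacent nodes $A$ and $B$ of $H$\\
4 & \quad For each ordered pair $(A,B)$, in any order\\
5 & \qquad If $A$ and $B$ are adjacent in $H$ and $|W_{AB}| \geq l$, and\\
6 & \qquad $A \perp_p B \mid S$ for some $S \subseteq W_{AB}$ of size $l$, then\\
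7 & \qquad\quad Record one such $S$ as $S_{AB} = S_{BA}$\\
8 & \qquad\quad Delete $A - B$ from $H$\\
9 & \quad Increase $l$ by one\\
10 & Add blocks by R1-R4, in any order, until no new block can be added\\
11 & Direct an edge as $A \to B$ if $A \vdash B$ and $B \nvdash A$, and leave all other edges undirected\\
\hline
\end{tabular}
\end{table}

\begin{table}[t]
\caption{The rules.}\label{tab:rules}
\centering\small
\medskip
\begin{tabular}{lll}
\hline
& Antecedent & Consequent\\
\hline
R1 & $(A,B,C)$ is unshielded and $B \notin S_{AC}$ & $A \vdash B$ and $C \vdash B$\\[1mm]
R2 & $(A,B,C)$ is unshielded, $B \in S_{AC}$ and $A \vdash B$ & $B \vdash C$\\[1mm]
R3 & $A$ and $B$ are adjacent and $A \vdash \cdots \vdash B$ & $A \vdash B$\\[1mm]
R4 & $A$ and $B$ are adjacent, $(C,A,D)$ and $(C,B,D)$ are unshielded, & $A \vdash B$\\
& $A \in S_{CD}$, $B \notin S_{CD}$, $C \vdash B$ and $D \vdash B$ &\\
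\hline
\end{tabular}
\end{table}

\section{Correctness of the Algorithm}\label{sec:correctness}

Fix a run of the algorithm and a ranking $r$ of $G$. The first three lemmas use $r$ to show that $H$ is triplex equivalent to $G$. The last two construct a ranking of $H$.

\begin{lemma}\label{lem:adjacencies}
After line 9, two nodes are adjacent in $H$ iff they are adjacent in $G$. Moreover, an unshielded triple $(A,B,C)$ is a triplex of $G$ iff $B \notin S_{AC}$.
\end{lemma}

\begin{proof}
No set separates two adjacent nodes of $G$ so, by faithfulness, their edge is never deleted. Now let $A$ and $B$ be distinct and non-adjacent in $G$, named so that $r(B) \leq r(A)$. Put
\[
S = N \cup pa_G(A \cup N), \quad \text{where } N = ne_G(A) \text{ if } r(B) = r(A), \text{ and } N = \emptyset \text{ otherwise.}
\]
The nodes of $N$ have rank $r(A)$, and the other nodes of $S$ have smaller rank. Hence $A \notin S$. Also $B \notin S$, because either $r(B) = r(A)$ and $B \notin N$, or $S = pa_G(A)$.

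Suppose that $A = V_1, \ldots, V_n = B$ is an $S$-open route in $G$. If it is not descending, take the least $i$ with $V_i \leftarrow V_{i+1}$. If $i > 1$, then $V_i$ is head-no-tail, so it is a node of $S$ of rank at least $r(A)$. Thus $V_i \in A \cup N$ whatever $i$ is, and so $V_{i+1} \in S$. This is impossible, as $V_{i+1}$ is not head-no-tail. If the route is descending, then its rank is constant because $r(B) \leq r(A)$. So $V_2 \in N \subseteq S$, which is impossible for the same reason.

Therefore $A \perp_G B \mid S$, and so $A \perp_p B \mid S$. As $H$ keeps the adjacencies of $G$, we have $S \subseteq W_{AB}$ throughout. Hence the edge $A - B$ is deleted, at the latest when $l = |S|$.

The second statement holds because the route $A,B,C$ is not $S_{AC}$-open in $G$, by faithfulness.
\end{proof}

\begin{lemma}\label{lem:soundness}
If $A \vdash B$, then $r(A) \leq r(B)$.
\end{lemma}

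\begin{proof}
We check with \eqref{eq:triplex} and Lemma \ref{lem:adjacencies} that each rule preserves this property. In R1, $(A,B,C)$ is a triplex of $G$, so $r(A), r(C) \leq r(B)$. In R2 we have $r(A) \leq r(B)$, so $r(C) < r(B)$ would make $(A,B,C)$ a triplex of $G$, contrary to $B \in S_{AC}$. For R3, use transitivity. In R4 we have $r(C), r(D) \leq r(B)$, so $r(B) < r(A)$ would make $(C,A,D)$ a triplex of $G$, contrary to $A \in S_{CD}$.
\end{proof}

From now on, $\vdash$ refers to the blocks present when line 10 ends. Thus, whenever the antecedent of a rule holds, so does its consequent.

\begin{lemma}\label{lem:triplexes}
After line 11, an unshielded triple $(A,B,C)$ is a triplex of $H$ iff it is a triplex of $G$.
\end{lemma}

\begin{proof}
Let the triple be a triplex of $G$, say with $A \to B$ in $G$. Then R1 gives $A \vdash B$ and $C \vdash B$, whereas $B \nvdash A$ by Lemma \ref{lem:soundness}. So $H$ has $A \to B \leftarrow C$ or $A \to B - C$.

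Otherwise, $B \in S_{AC}$. Suppose that one of the two edges points into $B$ in $H$, say $A \vdash B$ and $B \nvdash A$. Then $B \vdash C$ by R2 for $(A,B,C)$, and $C \nvdash B$ by R2 for $(C,B,A)$. So $H$ has $A \to B \to C$, which is not a triplex.
\end{proof}

Call an edge \emph{free} if neither of its ends is blocked when line 10 ends. Observe that
\begin{equation}\label{eq:adjacent}
\text{if $A \vdash B$ and $B - C$ is free, then $A$ and $C$ are adjacent.}
\end{equation}
Indeed, $A \neq C$, and if $(A,B,C)$ were unshielded, then R1 would give $C \vdash B$ or R2 would give $B \vdash C$. The next lemma strengthens this observation.

\begin{lemma}\label{lem:free}
If $A \vdash B$ and $B - C$ is free, then $A \vdash C$.
\end{lemma}

\begin{proof}
We use induction on the time at which $A \vdash B$ was added. So, assume the lemma for every earlier block and every free edge. By \eqref{eq:adjacent}, $A$ and $C$ are adjacent. We distinguish three cases, according to the rule that added $A \vdash B$.

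\begin{description}
\item[Case 1] The rule is R1 or R4. Then there is an unshielded triple $(D,B,E)$ with $B \notin S_{DE}$, $D \vdash B$ and $E \vdash B$, where either $A = D$ (for R1), or $(D,A,E)$ is unshielded and $A \in S_{DE}$ (for R4). By \eqref{eq:adjacent}, $(D,C,E)$ is unshielded too. Moreover $C \notin S_{DE}$, as otherwise R4 would give $C \vdash B$. Hence $D \vdash C$ and $E \vdash C$ by R1. So the rule that added $A \vdash B$ applies with $C$ in place of $B$, and it gives $A \vdash C$.

\item[Case 2] The rule is R2. Then there is an earlier block $D \vdash A$ with $(D,A,B)$ unshielded. If $A - C$ were free, then $D \vdash C$ by induction, and \eqref{eq:adjacent} for the free edge $C - B$ would make $D$ and $B$ adjacent. So $A \vdash C$ or $C \vdash A$. The latter is impossible, because $C \vdash A \vdash B$ would give $C \vdash B$ by R3.

\item[Case 3] The rule is R3. Then there is a chain of earlier blocks $A \vdash \cdots \vdash D \vdash B$. By induction $D \vdash C$, and so $A \vdash C$ by R3.\qedhere
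\end{description}
\end{proof}

For each node $A$, let $U(A)$ consist of $A$ and all the nodes that have a chain of blocks to $A$.

\begin{lemma}\label{lem:ranking}
After line 11, $h(A) = |U(A)|$ is a ranking of $H$.
\end{lemma}

\begin{proof}
If $A \vdash B$, then $U(A) \subseteq U(B)$. So $h(A) = h(B)$ if the edge is blocked at both ends. If it is blocked only at $A$, i.e.\ if $A \to B$ is in $H$, then $B \notin U(A)$ by R3, and so $h(A) < h(B)$.

It remains to consider a free edge $A - B$. Let $D \in U(A) \setminus A$. Lemma \ref{lem:free}, applied to the last block of a chain from $D$ to $A$, shows that $D \in U(B)$. Moreover $D \neq B$, as otherwise R3 would give $B \vdash A$. Thus $U(A) \setminus A \subseteq U(B) \setminus B$, and so $h(A) \leq h(B)$. By symmetry, $h(A) = h(B)$.
\end{proof}

\begin{theorem}[\citealp{Pena2012}]\label{the:correct}
If $p$ is faithful to a CG $G$, then the graph $H$ returned by the algorithm is triplex equivalent to $G$ and contains no semidirected cycle.
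\end{theorem}

\begin{proof}
Triplex equivalence is given by Lemmas \ref{lem:adjacencies} and \ref{lem:triplexes}. By Lemma \ref{lem:ranking}, $H$ has a ranking, so it is a CG.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have proved the algorithm correct by reading a ranking of its output off the blocks. Neither $p$ nor $G$ plays any role in Lemmas \ref{lem:free} and \ref{lem:ranking}. Therefore, the output is a CG even when line 6 relies on statistical tests and some of them err.

\citet{Pena2014} states two of the rules differently: R3 is applied only to chordless cycles, and R4 does not require $B \notin S_{CD}$. Our proof covers that version too. As for R3, the final blocks still satisfy the unrestricted rule. If not, take a shortest chain of blocks that violates it. Any chord of the resulting cycle is blocked at its earlier node by minimality, and so it would shorten the chain. Hence the cycle is chordless and the restricted rule applies, a contradiction. As for R4, Lemma \ref{lem:soundness} does not use the dropped condition. In Lemma \ref{lem:free}, induction turns the premises $D \vdash B$ and $E \vdash B$ of the wider R4 into $D \vdash C$ and $E \vdash C$, and the same rule then gives $A \vdash C$.

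\citet[Section 5]{Pena2012} leaves open whether R3 can be confined further to triangles, i.e.\ to chains of two blocks. It cannot. Consider the CG $G$ below, and let $p$ be faithful to it. Such a $p$ exists because every CG has a faithful Gaussian distribution \citep[Theorem 6.1]{Levitz2001}.

\begin{center}
\begin{tabular}{c@{\qquad\qquad}c}
\begin{tikzpicture}[inner sep=1mm,scale=1.2]
\node at (0,0) (B) {$B$};
\node at (0,-1) (C) {$C$};
\node at (1,0) (A) {$A$};
\node at (1,-1) (D) {$D$};
\node at (2,0) (E) {$E$};
\node at (2,-1) (F) {$F$};
\node at (3,0) (P) {$P$};
\path[->] (P) edge (E);
\path[-] (A) edge (B) (B) edge (C) (C) edge (D) (D) edge (A);
\path[-] (A) edge (E) (E) edge (F) (D) edge (E) (D) edge (F);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm,scale=1.2]
\node at (0,0) (B) {$B$};
\node at (0,-1) (C) {$C$};
\node at (1,0) (A) {$A$};
\node at (1,-1) (D) {$D$};
\node at (2,0) (E) {$E$};
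\node at (2,-1) (F) {$F$};
\node at (3,0) (P) {$P$};
\path[->] (P) edge (E) (D) edge (E) (D) edge (F);
\path[->] (A) edge (B) (B) edge (C) (C) edge (D) (D) edge (A);
\path[-] (A) edge (E) (E) edge (F);
\end{tikzpicture}\\
$G$ & $H$
\end{tabular}
\end{center}

Up to reversal, the triplexes of $G$ are $(P,E,A)$, $(P,E,D)$ and $(P,E,F)$. So R1 gives $P \vdash E$, $A \vdash E$, $D \vdash E$ and $F \vdash E$. Repeated use of R2 then adds exactly the blocks
\[
E \vdash F, \qquad E \vdash A \vdash B \vdash C \vdash D \vdash A, \qquad D \vdash F.
\]
The only triangles are $\{D,E,A\}$ and $\{D,E,F\}$. In each of them, the two edges at $D$ are blocked at $D$ alone and the third edge is blocked at both ends, so the triangle rule adds nothing. R4 does not apply either, because it needs a triplex whose two edges lie in triangles, and $P$ lies in no triangle. The output is therefore the graph $H$ above, which has the directed cycle $A \to B \to C \to D \to A$.

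\end{document}
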